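# Convexity and Sensitivity of Optimal Hop-by-Hop Allocation Policies with Three or More Transmitters and Linear Equal Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver divides the $T$ slots of each phase among $M$ transmitters, using delayed queue lengths, so as to minimize linear and equal holding costs. Arrivals are independent, identically distributed over time, and have finite means. For $M=2$, Bournas, Beutler, and Teneketzis proved that the value function is convex and the optimal allocation is monotone, so that an optimal allocation at one state leaves two candidates at the next. They left the general case $M>2$ open. We prove that for $M=3$ the value function is convex and six candidates suffice, at every horizon. For every $M$ and finite horizon $k$, optimal allocations at adjacent states can be matched within distance $K^k$, where $K$ depends only on $M$. For every discount factor in $(0,1)$, we construct examples with horizon at least a constant times $\log T$ that mark the limits of these results. Monotonicity fails for $M=3$. For $M\ge4$, convexity fails, and when $T\ge32$ is a power of two, one additional packet can force the reassignment of $T/16$ slots. Thus exponential growth in $k$ is unavoidable for $M\ge4$, and in the discounted infinite horizon problem a bound independent of $T$ exists exactly when $M\le3$.

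## I. INTRODUCTION

We study a flow control scheme in which $M$ transmitters share a slotted channel to one receiver. Before each phase of $T$ slots, the receiver assigns the slots to the transmitters. Its information is one phase old: it knows of certain waiting packets, but has only the distribution of those that arrived since. Its aim is to minimize the expected discounted number of waiting packets.

Rosberg and Gopal [2] treated a single transmitter, and Cansever and Milito [3] treated two. Bournas, Beutler, and Teneketzis [1] formulated the problem for general $M$. They showed that the receiver should first serve the known packets, so that only the division of the $\gamma$ *spare* slots remains to be decided. For $M=2$ they proved that the value function is convex, and that an optimal division of $\gamma+1$ slots is obtained by adding one slot to an optimal division of $\gamma$ slots [1, Theorems 4.3 and 4.4]. For $M>2$ they obtained these properties for identically distributed transmitters, and posed the general case as an open problem. Later work addressed the time-average cost [4] and more general holding costs for two queues [5]. We know of no earlier solution of the problem posed in [1].

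Let $R(M,k)$ be the largest change in a transmitter's share that one spare slot can force when $k$ phases remain. The worst case is taken over $T$ and the arrival laws. We prove the following.

1) For every $M$ and finite $k$, $R(M,k)\le K^k$, where $K$ depends only on $M$. The value function satisfies a convexity inequality between any two states whose total backlogs are at least $K^k$ apart (Theorem 3.4).

2) For $M=3$ and every horizon, the value function is convex and $R(3,k)=1$. An optimal allocation is updated by one of six explicit moves (Theorem 4.2). Three of these moves take a slot away from a transmitter, and they cannot be omitted (Theorem 5.3).

3) For fixed $M\ge4$ and a fixed discount factor in $(0,1)$, $R(M,k)=2^{\Theta(k)}$ as $k\to\infty$, and $R(M,\infty)=\infty$. The value function need not be convex (Theorem 5.4 and Corollary 5.5).

For finitely supported arrivals, the $k$-phase problem is a multistage stochastic integer program. General results on such programs [6], [7] yield bounds independent of $T$, but the bound of [7] is triply exponential in the number of stages. Our proof is direct. It uses the decomposition along extreme rays of a cone due to Cook, Gerards, Schrijver, and Tardos [8]. Convexity along steps of a fixed length, which we use in a weakened form, is familiar from inventory models with batch ordering [9].

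Section II states the model. Section III treats general $M$, and Section IV treats $M=3$. Section V constructs the examples.

## II. PROBLEM FORMULATION

For $z\in\mathbb R^M$ and $A\subseteq\{1,\dots,M\}$, write $z(A)=\sum_{j\in A}z_j$ and $\langle z\rangle=\sum_{j=1}^M z_j$. The unit vectors are $e_1,\dots,e_M$.

The model is that of [1]. The numbers of packets arriving in different slots and at different transmitters are independent. At each transmitter they are identically distributed over the slots, with finite mean. Let $Y_j$ be the number of arrivals at transmitter $j$ in one phase, so that its law is a $T$-fold convolution.

The state $x\in\mathbb Z_+^M$ lists the packets known to be waiting. An action is a window vector $w\in\mathbb Z_+^M$, and we may assume $\langle w\rangle=T$ [1, Lemma 3.2]. For a discount factor $0<\beta\le1$, the value functions are $V_0=0$ and
$$V_k(x)=\min_w E\big[\langle[Y+x-w]^+\rangle+\beta V_{k-1}([Y+x-w]^+)\big].\tag{2.1}$$
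When $k=\infty$ we always assume $\beta<1$. Then $V_\infty=\lim_k V_k$ is finite and satisfies (2.1), with $\infty-1=\infty$ [1, Remark 1].

For $\sigma\in\mathbb Z^M$ and $\gamma\ge0$, define
$$S(\sigma)=\sum_{j=1}^M(Y_j-\sigma_j)^+,\qquad B(\gamma)=\{\sigma\in\mathbb Z_+^M:\langle\sigma\rangle=\gamma\}.$$
The following lemma restates the reduction in [1, Section III].

*Lemma 2.1:* We have $V_k(x)=v_k(\langle x\rangle)$ for a nondecreasing function $v_k$. With
$$h_k(a)=a+\beta v_{k-1}(a),\qquad F_k(\sigma)=E\,h_k(S(\sigma)),$$
it satisfies, for every integer $\gamma\le T$,
$$v_k(T-\gamma)=\min\{F_k(\sigma):\sigma\in\mathbb Z^M,\ \langle\sigma\rangle=\gamma\}.\tag{2.2}$$
If $\gamma\le0$, every $\sigma\le0$ with sum $\gamma$ is a minimizer. If $\gamma\ge0$, some minimizer lies in $B(\gamma)$, and all do when $P[Y_j=0]>0$ for every $j$.

*Proof:* Assume the result for $k-1$, and put $\sigma=w-x$ and $\gamma=T-\langle x\rangle$. Then (2.1) minimizes $F_k(\sigma)$ subject to $\langle\sigma\rangle=\gamma$ and $\sigma\ge-x$.

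Suppose $\sigma_i<0<\sigma_j$. Replacing $\sigma$ by $\sigma+e_i-e_j$ lowers the $i$th term of $S$ by one. It raises the $j$th term by at most one, and not at all if $Y_j=0$. Hence the minimum in (2.2) is attained at a vector with no entries of opposite sign. If all $P[Y_j=0]>0$, it is attained only at such vectors.

For $\gamma\ge0$, these vectors satisfy $\sigma\ge-x$. For $\gamma\le0$, they all give $S=\langle Y\rangle-\gamma$, and at least one satisfies $\sigma\ge-x$. This proves (2.2), and $v_k$ is nondecreasing because $F_k$ is nonincreasing. For $k=\infty$, the first assertion follows by taking limits, and the rest by the same argument. ■

For $0\le\gamma\le T$, let $O_k(\gamma)$ be the set of minimizers in $B(\gamma)$. If $\langle x\rangle=T-\gamma$ and $\sigma\in O_k(\gamma)$, then $x+\sigma$ is an optimal window.

The *radius* of a system at horizon $k$ is the least $R$ with this property: whenever $|\gamma-\gamma'|=1$, every $\sigma\in O_k(\gamma)$ has some $\tau\in O_k(\gamma')$ with $\|\tau-\sigma\|_\infty\le R$. For fixed $\beta$, $R(M,k)$ is the supremum of the radius over $T$ and the arrival laws. Convexity of $V_k$ in the sense of [1] is the same as convexity of $v_k$.

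## III. QUALITATIVE PROPERTIES OF THE OPTIMAL POLICY FOR GENERAL $M$

In this section we identify a weak form of convexity that survives the recursion (2.2) and controls the radius.

For integers $N\ge q\ge1$, call $h:\mathbb Z_+\to\mathbb R$ *$(q,N)$-convex* if
$$h(a+q)+h(b-q)\le h(a)+h(b)\qquad\text{whenever }b-a\ge N.\tag{3.1}$$
Ordinary convexity is $(1,1)$-convexity. Iterating (3.1), for every positive multiple $t$ of $q$,
$$h(a+t)+h(b-t)\le h(a)+h(b)\qquad\text{whenever }b-a\ge N+2t.\tag{3.2}$$

Because of the positive parts in $S$, changing $\sigma$ by multiples of $q$ need not change $S$ by a multiple of $q$. The next lemma overcomes this difficulty.

*Lemma 3.1:* Let $h$ be nondecreasing and $(q,N)$-convex. Let $\sigma,\tau\in\mathbb Z^M$, $d=\tau-\sigma$, and $z\in q\mathbb Z^M$. Suppose that
$$\operatorname{sgn}(z(A))\,d(A)\ge N+3\|z\|_1\qquad\text{whenever }z(A)\ne0.\tag{3.3}$$
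Then, for every realization of $Y$,
$$h(S(\sigma+z))+h(S(\tau-z))\le h(S(\sigma))+h(S(\tau)).\tag{3.4}$$

*Proof:* Put $c_j=(Y_j-\sigma_j)^+-(Y_j-\tau_j)^+$, which lies between $0$ and $d_j$. Call $t_j$ *admissible* if
$$(Y_j-\sigma_j-z_j)^+\le(Y_j-\sigma_j)^+-t_j,\qquad (Y_j-\tau_j+z_j)^+\le(Y_j-\tau_j)^++t_j.$$
The admissible values form an interval. We claim that

i) $0$ is admissible if $|c_j|\le|d_j|-|z_j|$;

ii) $z_j$ is admissible if $|c_j|\ge|z_j|$.

Both claims are clear if $z_j=0$. Otherwise, interchanging $\sigma$ and $\tau$ and negating $z$ if necessary, we may assume $d_j>z_j>0$. The condition in i) then says $Y_j\le\tau_j-z_j$, and the condition in ii) says $Y_j\ge\sigma_j+z_j$. Substitution verifies each claim.

Since $|d_j|\ge2|z_j|$, at least one of the two conditions holds. Let $I_j$ be $\{0\}$ if only i) applies, and $\{z_j\}$ if only ii) applies. If both apply, let $I_j$ contain all multiples of $q$ between $0$ and $z_j$. The sumset $I=I_1+\dots+I_M$ consists of consecutive multiples of $q$, and each $t\in I$ satisfies
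$$S(\sigma+z)\le S(\sigma)-t,\qquad S(\tau-z)\le S(\tau)+t.\tag{3.5}$$
If $0\in I$, monotonicity of $h$ gives (3.4). Otherwise, by the same symmetry, assume $t=\min I>0$. Define
$$A=\{j:d_j>0,\ |c_j|>|d_j|-|z_j|\}\cup\{j:d_j<0,\ |c_j|\ge|z_j|\}.$$
For $j\in A$ we have $\min I_j=z_j$ and $c_j\ge d_j-|z_j|$. For $j\notin A$ we have $\min I_j=0$ and $c_j\ge-|z_j|$. Therefore $t=z(A)>0$, and (3.3) gives
$$S(\sigma)-S(\tau)=\sum_jc_j\ge d(A)-\|z\|_1\ge N+2t.$$
Now (3.4) follows from (3.5), monotonicity, and (3.2). ■

Let $\Delta$ be the largest absolute determinant of an $M\times M$ matrix of zeros and ones. Hadamard's inequality gives $\Delta\le M^{M/2}$. Let $\Lambda=\operatorname{lcm}(1,\dots,\Delta)$. The next lemma is the cone argument of [8].

*Lemma 3.2:* Every nonzero $d\in\mathbb Z^M$ is a sum of at most $M$ terms $\lambda_iu_i$, with $\lambda_i>0$ and $0\ne u_i\in\mathbb Z^M$, such that $|u_i(A)|\le\Delta$ for all $A$, and
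$$\operatorname{sgn}(u_i(A))\,d(A)\ge\lambda_i\qquad\text{whenever }u_i(A)\ne0.\tag{3.6}$$

*Proof:* Consider the vectors $u$ for which each $u(A)$ is zero or has the sign of $d(A)$. They form a pointed polyhedral cone containing $d$. An extreme ray is determined by $M-1$ independent equations $u(A)=0$, so it is generated, up to sign, by their cofactor vector. For this generator, each $u(A)$ is, up to sign, the determinant of a zero-one matrix.

Carathéodory's theorem writes $d$ as a positive combination of at most $M$ such generators. There is no cancellation in $d(A)=\sum_i\lambda_iu_i(A)$, which gives (3.6). ■

*Lemma 3.3:* Let $1\le k\le\infty$, and suppose $v_{k-1}$ is $(q,N)$-convex. Then

a) $v_k$ is $(\Lambda q,N')$-convex, where $N'=M\Delta(N+3M\Delta\Lambda q)$;

b) the radius at horizon $k$ is at most $M\Delta(N+3M\Delta q)$.

*Proof:* The function $h_k$ is nondecreasing and $(q,N)$-convex. Whenever (3.3) holds, Lemma 3.1 therefore gives
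$$F_k(\sigma+z)+F_k(\tau-z)\le F_k(\sigma)+F_k(\tau).\tag{3.7}$$

*Proof of a):* Let $b-a\ge N'$, and let $\sigma$ and $\tau$ attain $v_k(b)$ and $v_k(a)$ in (2.2). Decompose $d=\tau-\sigma$ by Lemma 3.2. Since $\langle d\rangle=b-a$, some term has $\lambda_i\langle u_i\rangle\ge N'/M$. For this term,
$$1\le\langle u_i\rangle\le\Delta,\qquad\lambda_i\ge N+3M\Delta\Lambda q.$$
The vector $z=\Lambda q\,u_i/\langle u_i\rangle$ lies in $q\mathbb Z^M$, has sum $\Lambda q$, and has $\|z\|_1\le M\Delta\Lambda q$. By (3.6) it satisfies (3.3). Hence (3.7) and (2.2) give
$$v_k(b-\Lambda q)+v_k(a+\Lambda q)\le v_k(b)+v_k(a).$$

*Proof of b):* Let $\sigma\in O_k(\gamma)$ and $|\gamma'-\gamma|=1$. Choose $\tau\in O_k(\gamma')$ to minimize $\|\tau-\sigma\|_1$, and decompose $d=\tau-\sigma$. If $\|d\|_\infty$ exceeds the stated bound, then some $\lambda_i>N+3M\Delta q>1$. Since $|\langle d\rangle|=1$, (3.6) forces $\langle u_i\rangle=0$.

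The vector $z=qu_i$ satisfies (3.3). Both $\sigma+z$ and $\tau-z$ lie coordinatewise between $\sigma$ and $\tau$, so they belong to $B(\gamma)$ and $B(\gamma')$, respectively. By (3.7), both are optimal. But $\tau-z$ is closer to $\sigma$ than $\tau$ is, a contradiction. ■

*Theorem 3.4:* Let $K=4M^2\Delta^2\Lambda$. For every finite $k\ge1$, every $T$ and $\beta$, and all arrival laws, $v_k$ is $(\Lambda^k,K^k)$-convex. Moreover, $R(M,k)\le K^k$.

*Proof:* The function $v_0=0$ is $(1,1)$-convex. Apply Lemma 3.3 inductively, using
$$M\Delta\,(K^{k-1}+3M\Delta\Lambda^k)\le M^2\Delta^2\Lambda\,(K^{k-1}+3\Lambda^{k-1})\le K^k.\qquad■$$

Thus, at a fixed horizon, an optimal allocation at one state leaves a number of candidates at an adjacent state that does not depend on $T$. We have not tried to optimize $K$.

## IV. STRUCTURE OF THE OPTIMAL POLICY WHEN $M=3$

In this section we show that with three transmitters the recursion preserves ordinary convexity. The dependence on the horizon then disappears.

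### A. General Arrival Processes

*Lemma 4.1:* Let $h$ be nondecreasing and convex, and let $\sigma,\tau,z\in\mathbb Z^M$. If $z(A)$ lies between $0$ and $(\tau-\sigma)(A)$ for every $A$, then (3.4) holds.

*Proof:* Let $a\le b$ be the numbers $S(\sigma),S(\tau)$ in increasing order, and let $a'\le b'$ be the numbers $S(\sigma+z),S(\tau-z)$ in increasing order. The hypothesis for singletons and convexity of $(\cdot)^+$ give $a'+b'\le a+b$.

Next, $S(\sigma)=\max_A\{Y(A)-\sigma(A)\}$. Both $(\sigma+z)(A)$ and $(\tau-z)(A)$ lie between $\sigma(A)$ and $\tau(A)$, so $b'\le b$.

If $a'\le a$, monotonicity finishes the proof. Otherwise $a<a'\le b$, and
$$h(a')+h(b')\le h(a')+h(a+b-a')\le h(a)+h(b).\qquad■$$

Define
$$U=\{e_1,\ e_2,\ e_3,\ (1,1,-1),\ (1,-1,1),\ (-1,1,1)\}.$$

*Theorem 4.2:* Let $M=3$ and $1\le k\le\infty$.

a) $V_k$ is convex.

b) Let $0\le\gamma<T$. For each $\sigma\in O_k(\gamma)$, some $z\in U$ has $\sigma+z\in O_k(\gamma+1)$. For each $\tau\in O_k(\gamma+1)$, some $z\in U$ has $\tau-z\in O_k(\gamma)$. In particular, $R(3,k)=1$.

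*Proof:* Let $d\in\mathbb Z^3$ have $\langle d\rangle\ge1$. We first find $z\in U$ such that $z(A)$ lies between $0$ and $d(A)$ for every $A$.

*Case 1: $d_i,d_j>0>d_l$ for distinct $i,j,l$.* Take $z=e_i+e_j-e_l$. The condition holds for singletons and for the full set. It holds for pairs because $z_i+z_l=z_j+z_l=0$ and $z_i+z_j=2\le d_i+d_j$.

*Case 2: $d$ has no negative entry, or exactly one positive entry.* Choose $i$ with $d_i>0$. Then $d(A)\ge1$ whenever $i\in A$, so $z=e_i$ works.

Now suppose $v_{k-1}$ is convex. By Lemma 4.1, whenever $\langle\tau\rangle>\langle\sigma\rangle$, some $z\in U$ satisfies (3.7). Every $z\in U$ has sum one. Taking $\sigma$ and $\tau$ to attain $v_k(a+2)$ and $v_k(a)$ in (2.2), we obtain
$$2v_k(a+1)\le v_k(a)+v_k(a+2).$$
This proves a) by induction for finite $k$, and by taking limits for $k=\infty$.

For b), take any $\sigma\in O_k(\gamma)$ and $\tau\in O_k(\gamma+1)$. The vectors $\sigma+z$ and $\tau-z$ lie between them, and so belong to $B(\gamma+1)$ and $B(\gamma)$, respectively. By (3.7), both are optimal. ■

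Starting from $O_k(0)=\{0\}$, one therefore finds optimal allocations for all states with at most $6T$ evaluations of $F_k$. Searching all the sets $B(\gamma)$ takes $\binom{T+3}{3}$ evaluations.

### B. Stochastically Ordered Arrival Processes

It was observed in [1, Remark 2] that convexity is the missing step in extending [1, Theorem 4.5]. We can now apply that theorem's exchange argument.

*Corollary 4.3:* If $M=3$ and $Y_1\ge_{st}Y_2\ge_{st}Y_3$, each $O_k(\gamma)$ contains a vector with $\sigma_1\ge\sigma_2\ge\sigma_3$.

*Proof:* Let $\sigma$ be lexicographically largest in $O_k(\gamma)$, and suppose $i<j$ and $\sigma_i<\sigma_j$. Put $Z=Y_i-\sigma_i$ and $Z'=Y_j-\sigma_j+1$, so that $Z\ge_{st}Z'$.

Condition on the remaining term of $S(\sigma)$ being $b$. Set $G(a)=h_k(b+a)-h_k(b+a-1)$ for $a\ge1$, and $G(a)=0$ otherwise. By Theorem 4.2, $G$ is nonnegative and nondecreasing. Passing to $\sigma+e_i-e_j$ changes the conditional cost by
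$$P[Z\le0]\,EG(Z')-P[Z'\le0]\,EG(Z)\le0.$$
This contradicts the choice of $\sigma$. ■

## V. FAILURE OF MONOTONICITY WHEN $M=3$ AND OF CONVEXITY WHEN $M\ge4$

Throughout this section $\beta\in(0,1)$ is fixed. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\beta$ and may change from line to line.

The idea for $M=4$ is to reward keeping the three sums $\sigma_j+\sigma_4$ fixed. The allocation then moves in the direction $(1,1,1,-1)$, which uses two slots, and the value function acquires a ripple of period two. The overflow of transmitter 4 becomes the next state, and it moves at half the speed of $\gamma$. Each further phase therefore doubles the period.

### A. Reformulation in Terms of Wasted Slots

For $\gamma<0$, put $B(\gamma)=\{\gamma e_M\}$; this vector is optimal by Lemma 2.1. For $\sigma\in B(\gamma)$, the number of wasted slots is $I(\sigma)=\sum_j(\sigma_j-Y_j)^+\in[0,T]$. Let $W$ be the unique bounded solution of
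$$W(T-\gamma)=\min_{\sigma\in B(\gamma)}Q(\sigma),\qquad Q(\sigma)=E[I(\sigma)+\beta W(S(\sigma))],\qquad\gamma\le T.\tag{5.1}$$

*Lemma 5.1:* We have $0\le W(a)\le T\beta^{\lfloor a/T\rfloor}/(1-\beta)$. On each $B(\gamma)$, the function $(1-\beta)F_k$ equals $Q$ plus a constant, up to an error $O(Tk\beta^k)$. For $k=\infty$ there is no error.

*Proof:* No slot is wasted while the backlog is at least $T$, and the backlog falls by at most $T$ per phase. This gives the bound on $W$.

Since $S(\sigma)=\langle Y\rangle-\gamma+I(\sigma)$, induction gives
$$(1-\beta)v_k(a)=(1-\beta^k)a+\text{const}+W_k(a),$$
where $W_0=0$ and
$$W_k(T-\gamma)=\min_{\sigma\in B(\gamma)}E\big[(1-\beta^k)I(\sigma)+\beta W_{k-1}(S(\sigma))\big].$$
The last expectation differs from $(1-\beta)F_k(\sigma)$ by a constant on $B(\gamma)$. Also,
$$\|W_k-W\|_\infty\le T\beta^k+\beta\|W_{k-1}-W\|_\infty,$$
so $\|W_k-W\|_\infty\le T\beta^k\big(k+(1-\beta)^{-1}\big)$. The assertion follows for finite $k$, and then for $k=\infty$ by taking limits. ■

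### B. A Family of Arrival Processes

Let $r\in\{2,3\}$, $M=r+1$, and $T=2D$, with $D$ divisible by four. Define
$$\bar s(\gamma)=\min\Big\{\gamma,\Big\lfloor\frac{rD-\gamma}{r-1}\Big\rfloor\Big\},\qquad0\le\gamma\le T.$$
For $0\le s\le D$, we have $\bar s(s)=s$ and $\bar s(D+s)=D-\lceil s/(r-1)\rceil$.

Given $\rho\in(0,1)$ and $\theta\in[0,1]$, put $g(s)=s-(1-\theta)(s-3D/4)^+$. By the contraction principle, there is a unique $\psi$ on $\{0,\dots,D\}$ with
$$\psi(s)=-g(s)+\rho\,m(\bar s(D+s)),\qquad m(s)=\min_{0\le s'\le s}\psi(s').\tag{5.2}$$
The function $m(\bar s(D+s))$ is nondecreasing in $s$. Hence $\psi$, and so $m$, falls by at most one per step. It follows that
$$\psi(s-1)-\psi(s)\ge g(s)-g(s-1)-\rho.\tag{5.3}$$

The next lemma realizes (5.2) within the flow control model.

*Lemma 5.2:* There is $\pi_0=\pi_0(\beta)\in(0,1/24]$ such that, for every $r$, $D$, and $0<\pi\le\pi_0$, some $\rho\in[\beta\pi/2,\pi]$ has the following property. For every $\theta\in[0,1]$ and $\eta\in(0,1)$, there are finitely supported per-slot arrival laws for which
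$$\sigma_M\le\bar s(\gamma),\qquad\psi(\sigma_M)<m(\bar s(\gamma))+\eta\tag{5.4}$$
whenever $0\le\gamma\le T$, $C\log(T/(\pi\eta))\le k\le\infty$, and $\sigma\in O_k(\gamma)$. These laws have $P[Y_j=0]>0$ for all $j$, and $E\langle Y\rangle\le C\pi T\log(T/(\pi\eta))$.

*Proof:* We take $\pi_0$ small enough for the estimates below.

*Step 1: The arrival laws.* In each slot, the following batches arrive independently.

- Transmitter $M$ receives $D$ packets with probability $\pi/T$, and $3D/4$ packets with probability $\mu\varepsilon/T$.
- Each transmitter $j\le r$ receives $T$ packets with probability $\varepsilon/T$, and a *long batch* of $H\ge T$ packets with probability $1-(\chi+\zeta\varepsilon)^{1/T}$.

We shall choose $\chi$ first, then $\zeta$ and $\mu$, and finally $\varepsilon$ and $H$.

Let $\nu$ count the batches of size $D$ in a phase, and put $p_l=P[\nu=l]$. Then $p_0\ge1-\pi$, $p_1=\pi+O(\pi^2)$, and $P[\nu\ge2]=O(\pi^2)$. For bounded $\varphi$, define
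$$Q_\varepsilon[\varphi](\sigma)=EI(\sigma)+\beta E[\varphi(S(\sigma));\ \text{no long batch occurs}].$$
Write $s=\sigma_M$, $Z=D\nu-s$, and $\hat\beta=\beta\chi^r$. For $\sigma\in B(\gamma)$,
$$Q_0[\varphi](\sigma)=\chi(\gamma-s)+E(-Z)^++\hat\beta E\varphi(Z^+).\tag{5.5}$$

*Step 2: Elimination of backlogs above $T$.* Suppose a bounded function $\varphi$ satisfies
$$\varphi(lD-s)=\hat\beta E\varphi((l-2+\nu)D-s)+f_l(s),\qquad l\ge3,\quad0\le s\le D.$$
Iterate along the random walk $l\mapsto l-2+\nu$ until it reaches $\{1,2\}$. This gives, for all $l\ge1$,
$$\varphi(lD-s)=a_l\varphi(D-s)+b_l\varphi(2D-s)+\sum_{i\ge3}\lambda_{li}f_i(s).\tag{5.6}$$
The coefficients are nonnegative and depend only on $\hat\beta$ and the law of $\nu$. We have $a_1=b_2=1$ and $\sum_i\lambda_{li}\le1/(1-\beta)$. The number $t_l=a_l+b_l$ is the expected value of $\hat\beta$ raised to the hitting time. Hence $t_1=t_2=1$, $t_l\le1$, and $t_l$ is continuous in $\chi$. Put
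$$\kappa_1=\hat\beta\sum_{l\ge1}p_la_l,\qquad\kappa_2=\hat\beta\sum_{l\ge1}p_lb_l,\qquad\kappa=\kappa_1+\kappa_2\le\beta(1-p_0).$$

The expression $\chi(1-\kappa)-p_0$ is negative at $\chi=0$ and positive at $\chi=1$. Choose $\chi\in(0,1)$ with
$$\chi(1-\kappa)=p_0.\tag{5.7}$$
Then $p_0\le\chi\le p_0+\beta(1-p_0)$, so $c\pi\le1-\chi\le\pi$. Set $\rho=\kappa_1/(1-\kappa_2)$. Since $\kappa_1\ge\hat\beta p_1$ and $\kappa\le\pi$, we have $\beta\pi/2\le\rho\le\pi$. Note that $\rho$ does not depend on $\theta$ or $\eta$.

*Step 3: The problem at $\varepsilon=0$.* Let $W^0$ be the bounded solution of
$$W^0(a)=\chi(T-a)^++\hat\beta EW^0((a-T)^++D\nu).$$
Then $W^0=O(T)$, and (5.6) gives
$$W^0(lD-s)=W^0(lD)+\chi t_ls,\qquad l\ge1,\quad0\le s\le D.\tag{5.8}$$
In particular, $W^0$ is nonincreasing.

For $0\le s\le D$, the coefficient of $s$ in $Q_0[W^0]$ is $-\chi+p_0+\kappa\chi$, which vanishes by (5.7). Beyond $D$, each unit increase in $s$ at fixed $\gamma$ adds at least $-\chi+p_0+p_1=p_1-\kappa\chi\ge c\pi$. Consequently, for all $\gamma\le T$ and $\sigma\in B(\gamma)$,
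$$Q_0[W^0](\sigma)-W^0(T-\gamma)\ \begin{cases}=0,&s\le D,\\ \ge c\pi,&s>D.\end{cases}\tag{5.9}$$

*Step 4: The first-order problem.* Put $\Psi(y)=(-y)^++\hat\beta W^0(y^+)$. The derivative of $Q_\varepsilon[W^0](\sigma)$ at $\varepsilon=0$ is
$$\begin{aligned}f(\sigma)={}&(\zeta-\chi)(\gamma-s)+\zeta r\beta\chi^{r-1}EW^0(Z^+)\\&+\hat\beta\sum_{j\le r}E\big[W^0(T-\sigma_j+Z^+)-W^0(Z^+)\big]\\&+\mu E\big[\Psi(Z+3D/4)-\Psi(Z)\big].\end{aligned}\tag{5.10}$$
Let $W^1$ be the bounded solution, for $\gamma\le T$, of
$$W^1(T-\gamma)=\min_{\sigma\in B(\gamma),\ \sigma_M\le D}Q^1(\sigma),\qquad Q^1(\sigma)=f(\sigma)+\hat\beta EW^1(Z^+).\tag{5.11}$$

We evaluate $Q^1$ for $\gamma\ge0$ and $s\le D$, using (5.8).

- The first line of (5.10) is affine in $(\gamma,s)$. The slope of $EW^0(Z^+)$ in $s$ is $O(\pi)$.
- In the second line, $W^0(T-\sigma_j+Z^+)$ is affine in $\sigma_j$ when $\nu=0$. When $\nu=l\ge1$, it is an affine function of $\sigma_j+s\in[0,2D]$ plus $\chi(t_{l+1}-t_{l+2})(\sigma_j+s-D)^+$. The affine parts sum over $j$ to an affine function of $(\gamma,s)$.
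- The third line is affine in $s$, apart from a change of slope at $3D/4$. The change is $\mu[p_0(1-\hat\beta\chi)+O(\pi)]$.
- To evaluate $\hat\beta EW^1(Z^+)$, apply (5.6) with $f_l(s)=f((T-lD+s)e_M)$. By (5.8), each $f_l$ is affine apart from a change of slope $O(\mu)$ at $3D/4$. Its slopes are $O(1+|\zeta|+\mu)$. These functions enter with total weight $O(\pi)$.

Let $\ell=\zeta+O(1)$ be the resulting coefficient of $\gamma$, and put $u(\gamma)=W^1(T-\gamma)-\ell\gamma$. Collecting terms,
$$\begin{aligned}Q^1(\sigma)={}&\text{const}+\ell\gamma+\omega\sum_{j\le r}(\sigma_j+s-D)^+\\&+c_1s+c_2(s-3D/4)^++\kappa_1u(D+s)+\kappa_2u(s).\end{aligned}\tag{5.12}$$
Since $t_3=\hat\beta Et_{1+\nu}=\beta+O(\pi)$, the coefficients satisfy
$$\omega=\hat\beta\chi\sum_{l\ge1}p_l(t_{l+1}-t_{l+2})=\beta(1-\beta)\pi+O(\pi^2),$$
$$c_1=(-1+O(\pi))\zeta+O(1)\mu+O(1),\qquad c_2=(1-\beta+O(\pi))\mu.$$
The $O(\cdot)$ terms here do not depend on $\zeta$ or $\mu$, because (5.10) is affine in these parameters. We can therefore choose $\mu\ge0$ and then $\zeta$, both $O(1)$, so that
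$$c_1s+c_2(s-3D/4)^+=-\tfrac\omega2(1-\kappa_2)g(s).$$
With this choice, $f$, $W^1$, and $Q^1$ are all $O(T)$.

*Step 5: Solution of the first-order problem.* For fixed $\gamma$ and $s$, the minimum of $\sum_{j\le r}(\sigma_j+s-D)^+$ is $(\gamma+(r-1)s-rD)^+$. Hence, for $0\le\gamma\le T$,
$$\begin{aligned}u(\gamma)=\text{const}+\min_{0\le s\le\min(\gamma,D)}\Big\{&\omega(\gamma+(r-1)s-rD)^+-\tfrac\omega2(1-\kappa_2)g(s)\\&+\kappa_1u(D+s)+\kappa_2u(s)\Big\}.\end{aligned}\tag{5.13}$$
The right side is a contraction, and changing the constant only adds a constant to its solution.

Substitute $u(\gamma)=\frac\omega2m(\bar s(\gamma))$. By (5.2), the expression in braces becomes
$$\omega(\gamma+(r-1)s-rD)^++\tfrac\omega2\big[(1-\kappa_2)\psi(s)+\kappa_2m(s)\big].$$
Write $\bar s=\bar s(\gamma)$. For $s\le\bar s$, the first term vanishes, and the minimum of the second is $\frac\omega2m(\bar s)$. For $s>\bar s$, the first term is at least $\omega(s-\bar s)$, while $\psi(s)\ge m(s)\ge m(\bar s)-(s-\bar s)$. Thus the substituted function solves (5.13) up to a constant. Since $\kappa_2\le1/2$, the same estimates give
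$$Q^1(\sigma)-W^1(T-\gamma)\ge\begin{cases}\frac\omega4\big(\psi(s)-m(\bar s)\big),&s\le\bar s,\\ \frac\omega2,&\bar s<s\le D.\end{cases}\tag{5.14}$$

*Step 6: Error bounds.* Take $\varepsilon=c_0\pi\eta/T$, where $c_0>0$ is sufficiently small in terms of $\beta$. Then $0<\chi+\zeta\varepsilon<1$, so the laws are well defined and all $P[Y_j=0]>0$. By Lemma 5.1, we can choose $H=O(T\log(1/\varepsilon))$ so that $W\le\varepsilon^2$ on $[H-T,\infty)$. This gives
$$Q=Q_\varepsilon[W]+O(\varepsilon^2).$$
The expected number of long batches per phase is $O(\pi)$, which proves the bound on $E\langle Y\rangle$.

At a given transmitter $j\le r$, exactly one batch of size $T$ occurs with probability $\varepsilon+O(\varepsilon^2)$, and more than one with probability $O(\varepsilon^2)$. The same holds, with $\mu\varepsilon$ in place of $\varepsilon$, for batches of size $3D/4$. All integrands are $O(T)$. Hence, uniformly in $\sigma$,
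$$Q_\varepsilon[W^0+\varepsilon W^1]=Q_0[W^0]+\varepsilon Q^1+O(\varepsilon^2T).$$
By (5.9), for small $c_0$ the minimum of $Q_0[W^0]+\varepsilon Q^1$ on $B(\gamma)$ has $s\le D$. By (5.11), it equals $(W^0+\varepsilon W^1)(T-\gamma)$.

Both $W$ and $W^0+\varepsilon W^1$ are therefore fixed, up to $O(\varepsilon^2T)$, by the $\beta$-contraction $\varphi\mapsto\min Q_\varepsilon[\varphi]$. They differ by $O(\varepsilon^2T)$, and so
$$Q=Q_0[W^0]+\varepsilon Q^1+O(\varepsilon^2T).$$

For $k\ge C\log(1/\varepsilon)$, the error in Lemma 5.1 is also $O(\varepsilon^2T)$. Every $\sigma\in O_k(\gamma)$ then has $s\le D$ and
$$Q^1(\sigma)-W^1(T-\gamma)=O(\varepsilon T)<\omega\eta/4,$$
provided $c_0$ is small enough. Now (5.14) gives (5.4). ■

### C. Three Transmitters

*Theorem 5.3:* Let $M=3$, and let $T$ be divisible by eight. There are finitely supported arrival laws such that, for $C\log T\le k\le\infty$ and $0\le\gamma\le T$, every $\sigma\in O_k(\gamma)$ has
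$$\sigma_3=\min\{\gamma,T-\gamma\}.$$

*Proof:* Apply Lemma 5.2 with $r=2$, $\pi=\pi_0$, $\theta=1$, and $\eta=1/2$. By (5.3), $\psi$ falls by more than $1/2$ at each step. Hence (5.4) forces $\sigma_3=\bar s(\gamma)$. ■

As the number of spare slots rises from $T/2$ to $T$, the share of transmitter 3 falls from $T/2$ to zero. At each of these steps, the only usable move in $U$ is $(1,1,-1)$. For $\gamma<T/2$, the only usable move is $e_3$. Relabeling the transmitters shows that all six moves in Theorem 4.2 are needed.

### D. Four or More Transmitters

*Theorem 5.4:* Let $M\ge4$, and let $T\ge32$ be a power of two. There are finitely supported arrival laws and a number $\gamma\in\{1,\dots,T\}$ such that, for $C\log T\le k\le\infty$,
$$\tau_4-\sigma_4\ge T/16\qquad\text{for all }\sigma\in O_k(\gamma-1),\ \tau\in O_k(\gamma).$$

*Proof:* First let $M=4$. Write $L=T/16=2^n$, so that $D=2^{n+3}$. Take $\rho\le1/24$ from Lemma 5.2 with $r=3$ and $\pi=\pi_0$. Set
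$$\eta=\frac{\rho^n}{12},\qquad\theta=\frac{2\eta}{L}-\sum_{i=1}^{n+2}\Big(-\frac\rho2\Big)^i\in(0,1).$$
Since $\rho\ge\beta\pi_0/2$, we have $\log(T/(\pi\eta))=O(\log T)$.

We now solve (5.2) on $J=\{3D/4,\dots,D\}$. By (5.3), $\psi$ is decreasing on $\{0,\dots,3D/4\}$, so $m=\psi$ there. Put $\delta(s)=\psi(s-1)-\psi(s)$. For odd $s\in(D/2,D]$, the number $s'=D-(s-1)/2$ lies in $(D/2,3D/4]$. Thus, for $D/2<s\le D$,
$$\delta(s)=g(s)-g(s-1)-\begin{cases}\rho\,\delta(s'),&s\text{ odd},\\0,&s\text{ even}.\end{cases}\tag{5.15}$$

Let $y(s)=3s-2D-1$. Then $y(s)$ is even exactly when $s$ is odd, and in that case $y(s')=-y(s)/2$. Iterating (5.15) gives, for $3D/4<s\le D$,
$$\delta(s)=\theta+\sum_{i=1}^{n+2}(-\rho)^i\,\mathbf 1\{2^i\text{ divides }y(s)\}.$$
The sum stops at $n+2$ because $0<y(s)<D$.

Choose an integer $s_0$ with $3s_0\equiv1\pmod D$. For $i\le n+2$, the number $2^i$ divides $y(s)$ exactly when it divides $s-s_0$. Summing the decrements and using the definition of $\theta$, we obtain
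$$\psi(s)=\text{const}-\frac{2\eta}{L}s+\sum_{i=1}^{n+2}(-\rho)^i\operatorname{frac}\Big(\frac{s-s_0}{2^i}\Big),\qquad s\in J,\tag{5.16}$$
where $\operatorname{frac}$ denotes the fractional part.

Let $\Phi(s)$ be the sum of the terms with $i\le n$; it has period $L$. The other two terms together vary by at most $2\rho^{n+1}\le\eta$.

Consider two integers that are distinct modulo $L$, and let $i\le n$ be the least index for which they differ modulo $2^i$. Their earlier terms in $\Phi$ agree. Their $i$th terms differ by exactly $\rho^i/2$, and their later terms by at most $\rho^{i+1}/(1-\rho)$ in total. Their values of $\Phi$ therefore differ by at least $\rho^n/3=4\eta$. So one residue class minimizes $\Phi$, with a margin of $4\eta$.

The set $J$ has $2L+1$ elements. Choose $s_1$ and $s_2=s_1+L$ in $J$ from the minimizing class. By (5.16),
$$\begin{aligned}\psi(s)-\psi(s_2)&\ge2\eta-\eta=\eta,&&3D/4\le s\le s_1,\\\psi(s)-\psi(s_1)&\ge4\eta-2\eta-\eta=\eta,&&s_1<s<s_2.\end{aligned}$$
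The first inequality extends to $s<3D/4$, since $\psi$ is decreasing there. Together, the two inequalities give $\psi(s)\ge\psi(s_2)+\eta$ for all $s<s_2$.

Take $\gamma=s_2\le D$, so that $\bar s(\gamma)=s_2$ and $\bar s(\gamma-1)=s_2-1$. By (5.4), every $\tau\in O_k(\gamma)$ has $\tau_4=s_2$, and every $\sigma\in O_k(\gamma-1)$ has $\sigma_4\le s_1$. This proves the theorem for $M=4$.

For $M>4$, add transmitters with no arrivals. Moving a spare slot from one of them to transmitter 1 strictly lowers $F_k$, because $P[Y_1\ge T]>0$. Hence they receive no spare slots, and the functions $v_k$ and the optimal allocations are unchanged. ■

*Corollary 5.5:* Fix $M\ge4$ and $\beta\in(0,1)$.

a) For all sufficiently large finite $k$, $2^{ck}\le R(M,k)\le K^k$. Moreover, $R(M,\infty)=\infty$.

b) In the systems of Theorem 5.4, with $C\log T\le k\le\infty$, the function $v_k$ can be $(q,N)$-convex only if $N\ge T/(64M^2\Delta^2)$. In particular, $V_k$ is not convex when $T$ is large.

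*Proof:* For finite $k$ in a), use Theorem 3.4, and apply Theorem 5.4 with the largest power of two satisfying $C\log T\le k$. For $k=\infty$, let $T\to\infty$.

For b), Lemma 3.3 b) and $q\le N$ bound the radius at horizon $k+1$ by $4M^2\Delta^2N$. By Theorem 5.4, this radius is at least $T/16$. ■

*Remark 1:* These effects do not require overload. The proofs of Theorems 5.3 and 5.4 work for any $\pi\le\pi_0$, with $C\log T\log(1/\pi)$ as the threshold for the horizon. By Lemma 5.2, the load $E\langle Y\rangle/T$ is $O(\pi\log T\log(1/\pi))$. For fixed $T$, it can be made arbitrarily small.

## CONCLUSION

For arbitrary arrival laws, the three properties established in [1] for two transmitters extend to different degrees. Monotonicity stops at $M=2$. Convexity, and a list of candidate moves independent of both $T$ and the horizon, extend to $M=3$ and no further. For $M\ge4$, every finite horizon still admits a list independent of $T$, but with a discount factor below one its radius must grow exponentially with the horizon. We have not determined the base of this exponential. Our examples use batch arrivals, and we leave open whether stronger conclusions hold for special families such as Poisson arrivals.
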